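# Exact test error of Laplace Kernel Ridge Regression near a decision boundary: the case of arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomasini, Sclocchi and Wyart studied Laplace Kernel Ridge Regression for a target that is singular on a decision boundary, where the data density vanishes with exponent $\chi$. They obtained the ridgeless learning exponent in dimension $d=1$. From scaling arguments they predicted the exponents in higher dimension and a cross-over ridge $\lambda^*=P^{-1/(d+\chi)}$, where $P$ is the size of the training set. We prove these predictions for every $d\ge2$, and we find the leading term of the test error, including its constant, for ridges $0\le\lambda\ll P$. The boundary may be curved and the density may vary along it. We show that (i) the rescaled error converges to a deterministic integral over the boundary when $d\geq2$, whereas its ridgeless limit is random when $d=1$; (ii) for $d\geq 2$ the replica formula is asymptotically exact when $\lambda\gg\lambda^*$, and is too small by a diverging factor when $\lambda\ll\lambda^*$ and $\chi>0$.

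## 1 Introduction and Motivations

Let $x_1,\dots,x_P$ be independent samples from a distribution $p$, labelled without noise by a function $f^*$. Kernel Ridge Regression (KRR) minimizes $\sum_i(f_P(x_i)-f^*(x_i))^2+\lambda\|f_P\|_K^2$. With $\mathbf K$ the Gram matrix and $\mathbf f^*$ the vector of labels, the predictor and its test error are

$$f_P=\sum_i\alpha_iK(\cdot,x_i),\qquad \alpha=(\mathbf K+\lambda)^{-1}\mathbf f^*,\qquad \varepsilon_t=\int(f_P-f^*)^2\,dp .$$

We study $\varepsilon_t$ at large $P$ for the Laplace kernel $K(x,x')=\exp(-|x-x'|/\sigma)$.

**Spectral bias:** Let $\lambda_j$ be the eigenvalues of $K$ on $L^2(p)$, and $c_j$ the coefficients of $f^*$ in the eigenbasis. The replica method [BCP20] predicts the error

$$\varepsilon_B=\frac{1}{1-N_2/P}\sum_j\frac{\kappa^2c_j^2}{(\lambda_j+\kappa)^2},\qquad N_k=\sum_j\Big(\frac{\lambda_j}{\lambda_j+\kappa}\Big)^k,\qquad P=\frac\lambda\kappa+N_1, \tag{1}$$

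where the last equation defines $\kappa>0$. For rough targets and $\lambda=0$, this says that about $P$ modes are learnt; see also [SGW20].

Formula (1) has been proved under concentration assumptions on the eigenfunctions [CM24, MS24]. The associated rates have been obtained under embedding or related conditions [LZL23, LPW24, CLKB24]. These works give conditions under which the spectrum determines the error. They do not give the error when the spectral prediction fails.

Tomasini, Sclocchi and Wyart [TSW22] found a simple case of failure. Take $f^*=\operatorname{sign}(x)|x|^{-\xi}$ on the line, with a density proportional to $|x|^\chi$ near the origin. Their Theorem 3.1 gives $\varepsilon_t\sim P^{-1+2\xi/(1+\chi)}$ at $\lambda=0$, without a constant, and this generally differs from (1). For $d\ge2$ and $\xi=0$ they predicted the rate $P^{-(1+\chi)/(d+\chi)}$ below the cross-over and $(\lambda/P)^{(1+\chi)/(1+d+\chi)}$ above it. They supported these rates by non-rigorous arguments and simulations. We know of no later proof.

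### 1.1 This Paper

- In Section 3 we find the leading term of $\varepsilon_t$ for all $d\ge2$, below, at and above the cross-over. Its constant comes from a boundary layer problem that does not depend on the geometry.
- In the same section we sharpen the one-dimensional theorem of [TSW22] to a limit law.
- In Section 4 we compare $\varepsilon_t$ with (1) on both sides of the cross-over.

The proofs adapt several known ideas. The Sobolev form of the Laplace norm in odd dimension, and interpolation by bumps at nearest-neighbour scale, appear in [RZ19]; see also [Buc22]. Leave-one-out bounds [Zha03] and overlap bounds for nearest-neighbour balls [Sto77] are classical. Uniqueness of stationary solutions by an energy argument comes from stochastic homogenization [PV81], and blowing up at a random point is in the spirit of [AM01]. The main new tool is a local leave-two-out inequality (Lemmas A.2 and A.3), which controls the error in large holes of the sample without logarithmic loss.

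## 2 Our models

Fix $\sigma>0$, $\chi\ge0$ and $0\le\xi<(1+\chi)/2$. Let $f(z)=\operatorname{sign}(z)|z|^{-\xi}$, so that $\xi=0$ is binary classification. Put

$$\gamma=1+\chi-2\xi,\qquad \beta=\frac{\gamma}{d+\chi},\qquad\beta'=\frac{\gamma}{d+1+\chi},\qquad\lambda^*=P^{-\frac1{d+\chi}} .$$

**One dimension.** As in [TSW22], $p(x)=a|x|^\chi e^{-x^2}$ on $\mathbb R$, with $a$ the normalizing constant, and $f^*=f$.

**Generic dimension.** For $d\ge2$ the data lie on a smooth $d$-dimensional submanifold $M\subset\mathbb R^D$. Let $h:M\to\mathbb R$ be smooth, with $|\nabla h|=1$ on the nonempty decision boundary $\Gamma=\{h=0\}$. We take

$$p(dx)=a(x)|h(x)|^\chi\,dx,\qquad f^*=f\circ h,$$

in either of two settings:

- the cylinder of [TSW22]: $M=\mathbb R\times S^{d-1}$, $h$ is the first coordinate, and $a\propto e^{-h^2}$;
- any compact $M$ without boundary, with $a$ positive and continuous.

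Appending a zero coordinate does not change KRR. We therefore assume that $D=2m-1$ is odd, with $D>d$.

## 3 Test Error analysis

**Theorem 3.1 (Test error).** *Let $d\ge2$. There are a function $F:[0,\infty)\to(0,\infty)$ and a constant $F_\infty\in(0,\infty)$, depending only on $(d,\chi,\xi)$, such that the following limits hold in $L^1$ as $P\to\infty$, for $\lambda=\lambda(P)\geq0$.*

*(I) If $\lambda/\lambda^*\to\tau\in[0,\infty)$, then*

$$P^{\beta}\,\varepsilon_t\longrightarrow\int_\Gamma a(y)^{1-\beta}\,F\big(\sigma\tau\,a(y)^{\frac1{d+\chi}}\big)\,dy .$$

*(II) If $\lambda/\lambda^*\to\infty$ and $\lambda/P\to0$, then*

$$\Big(\frac{\sigma\lambda}{P}\Big)^{-\beta'}\varepsilon_t\longrightarrow F_\infty\int_\Gamma a(y)^{1-\beta'}dy .$$

Taking subsequences gives, for every sequence of ridges with $\lambda/P\to0$,

$$\mathbb E\,\varepsilon_t\asymp\max\{P^{-\beta},(\lambda/P)^{\beta'}\}. \tag{2}$$

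At $\lambda=0$ the leading term is $F(0)P^{-\beta}\int_\Gamma a^{1-\beta}$. It involves neither the kernel width nor any curvature.

The proof is in Appendices A and B; here is the idea. The predictor smooths $f^*$ across a layer of width $\ell=\max\{\lambda^*,(\lambda/P)^{1/(d+1+\chi)}\}$. This layer has mass of order $\ell^{1+\chi}$ and squared error of order $\ell^{-2\xi}$, which gives (2). It consists of about $\ell^{1-d}$ cells of size $\ell$. Distant cells become independent, so their errors average when $d\ge2$.

### 3.1 The boundary layer

Write $z=(z_1,z',z'')\in\mathbb R\times\mathbb R^{d-1}\times\mathbb R^{D-d}$. Identify $\mathbb R^d$ with $\{z''=0\}$ and set $f(z)=f(z_1)$. Fix constants $a>0$ and $t\ge0$.

In regime (I), let $\nu$ be the counting measure of a Poisson process on $\mathbb R^d$ with intensity $a|z_1|^\chi dz$. In regime (II), let $\nu$ be this intensity itself, and take $t>0$.

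Let $\mathcal N$ be the space of polynomials of degree less than $m$ that vanish on $\mathbb R^d$. Let $Q=\{z:z'\in[0,1)^{d-1}\}$. With $c_D$ the constant in (6) below, define

$$\mathcal I(U,V)=\mathbb E\Big[\sigma c_D\int_Q\nabla^mU\cdot\nabla^mV+\frac1t\int_Q(U-f)(V-f)\,d\nu\Big].$$

A *field* is a random $V\in H^m_{\rm loc}(\mathbb R^D)/\mathcal N$ such that $\mathcal I(V,V)<\infty$ and $(\nu,V)$ is stationary under translations of $z'$. Fields are continuous because $m>D/2$. A field $U$ is a *solution* if almost surely

$$\sigma c_D\int\nabla^mU\cdot\nabla^m\phi+\frac1t\int(U-f)\phi\,d\nu=0\quad\text{for all compactly supported }\phi\in H^m. \tag{3}$$

For $t=0$ we drop the terms containing $1/t$. We require instead that fields equal $f$, and that test functions vanish, at the atoms of $\nu$.

**Proposition 3.2.** *There is a unique solution $U$, and it is a measurable function of $\nu$.*

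The constants of Theorem 3.1 are values of

$$\mathbb E\int_{\mathbb R}\big(U(z_1,0,0)-f(z_1)\big)^2|z_1|^\chi\,dz_1 . \tag{4}$$

Namely, $F(t)$ is its value in regime (I) for $a=\sigma=1$, and $F_\infty$ is its value in regime (II) for $a=\sigma=t=1$.

In regime (I) the solution is random. Indeed, a deterministic solution would equal $f$ at all Poisson points, hence almost everywhere on $\mathbb R^d$, contradicting continuity. So the predictor keeps fluctuating near $\Gamma$, as observed in [TSW22], although its test error concentrates.

### 3.2 One dimension

For $d=1$ the layer has a single cell, and no averaging takes place.

**Theorem 3.3.** *Let $d=1$ and $\lambda=0$. Let $U$ be the piecewise linear interpolant of $f$ at the points of a Poisson process of intensity $a|z|^\chi dz$. Then $P^\beta\varepsilon_t$ converges in law to*

$$Z=a\int_{\mathbb R}(U-f)^2|z|^\chi dz .$$

*The variable $Z$ is almost surely positive and finite, and it is not constant.*

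For example, $\chi=\xi=0$ gives $Z=\frac43(E_1^3+E_2^3)/(E_1+E_2)^2$, with $E_1,E_2$ independent standard exponentials. The proof is in Appendix C.

## 4 Role of ridge $\lambda$

**Theorem 4.1.** *Let $d\ge2$ and $\lambda/P\to0$. If $\lambda/\lambda^*\to\infty$, then $\varepsilon_t/\varepsilon_B\to1$ in $L^1$. If $\lambda=O(\lambda^*)$, then*

$$\frac{\mathbb E\,\varepsilon_t}{\varepsilon_B}\asymp\Big(\frac{\lambda^*}{\max\{\lambda,P^{-1/d}\}}\Big)^{\beta'} .$$

The proof is in Appendix D. The replica formula is thus asymptotically exact however slowly $\lambda/\lambda^*$ diverges. For $\chi=0$ it has the right order at all ridges. For $\chi>0$ it fails whenever $\lambda/\lambda^*\to0$, and at $\lambda=0$ it is too small by a factor of order $P^{\chi\beta'/(d(d+\chi))}$.

## 5 Conclusion

The exponents and the cross-over predicted in [TSW22] hold in every dimension $d\geq2$, and the leading constant is an integral over the decision boundary. Below the cross-over the test error still self-averages. Its limit is then set by a Poisson boundary layer, and for $\chi>0$ the spectral formula misses it.

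We have not obtained a closed form for $F$ or a rate of convergence, and we have not treated positive ridge in $d=1$.

## Appendix A. Upper bound proofs

In Appendices A and B, $d\ge2$ and $P$ is large. Constants $c,C$ do not depend on $P$. In regime (I) put $\ell=\lambda^*$ and $t=\tau$. In regime (II) put $\ell=(\lambda/P)^{1/(d+1+\chi)}$ and $t=1$. Define

$$\delta_P=\frac1{P\ell^{d+\chi}},\qquad t_P=\frac{\lambda\delta_P}{\ell},\qquad\Lambda=\ell^{-d-2\xi}.$$

We only use that $\ell\to0$, that $t_P\to t$, and that $\delta_P$ tends to $1$ in (I) and to $0$ in (II). All statements therefore also hold for $P+1$ or $P+2$ samples with the same $\ell$ and $\lambda$. Note that

$$(\ell+\lambda)\Lambda/P=(\delta_P+t_P)\ell^\gamma\le C\ell^\gamma. \tag{5}$$

### A.1 Energy

The Fourier transform of $K$ on $\mathbb R^D$ is a multiple of $\sigma^{-1}(\sigma^{-2}+|\omega|^2)^{-m}$. Its reproducing kernel Hilbert space is thus $H^m(\mathbb R^D)$, with the local inner product

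$$\langle v,w\rangle=\sigma c_D\sum_{j=0}^m\binom mj\sigma^{2j-2m}\int\nabla^jv\cdot\nabla^jw \tag{6}$$

and norm $\|\cdot\|$. We also use the trace theorem [GS13]: for $\vartheta>(D-d)/2$, restriction maps $H^\vartheta(\mathbb R^D)$ boundedly onto $H^{\vartheta-(D-d)/2}(M)$. In particular, the space of $K$ on $M$ is $H^s(M)$ with $s=(d+1)/2$, up to equivalence of norms.

Write $u=f_P$, viewed on $\mathbb R^D$, and $e=u-f^*$ on $M$. Then

$$\langle u,\phi\rangle=\sum_i\alpha_i\phi(x_i),\qquad u(x_i)+\lambda\alpha_i=f^*(x_i). \tag{7}$$

Call $(g,b)\in H^m\times\mathbb R^P$ *admissible* if $g(x_i)+\lambda b_i=f^*(x_i)$ for all $i$. Its energy measure $\mu_g$ is the integrand of $\|g\|^2$ in (6), plus a point mass $\lambda b_i^2$ at each $x_i$. Let $\mu$ be the energy measure of $(u,\alpha)$, and $J=\mu(\mathbb R^D)$. By (7) and Cauchy–Schwarz,

$$J=\langle u,g\rangle+\lambda\,\alpha\cdot b,\qquad\text{hence}\qquad J\le\mu_g(\mathbb R^D). \tag{8}$$

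Extend $h$ to a tubular neighbourhood of $M$ by nearest-point projection. Put $n=\operatorname{dist}(\cdot,M)$ and $\Gamma_r=\{|h|+n<r\}$. Fix $\eta\in C_c^\infty(B(0,1/2))$ equal to $1$ on $B(0,1/4)$. All balls are open.

**Lemma A.1.** *There is an admissible pair such that $\mathbb E\mu_g(\mathbb R^D)\le C\Lambda$ and, for fixed $R\ge C$,*

$$\mathbb E\mu_g(\Gamma_{R\ell}^c)\le C(R^{-d}+o(1))\Lambda .$$

*On the cylinder, also $\mathbb E\mu_g(|h|\ge1)\le C\log(1/\ell)$. In particular $\mathbb EJ\le C\Lambda$.*

*Proof.* Let $\theta:\mathbb R\to[0,1]$ be smooth and even, equal to $0$ on $[-\frac12,\frac12]$ and to $1$ outside $(-1,1)$. Define $g_0$ as

$$f(h)\,\theta\big(h/\sqrt{\ell^2+n^2}\big)$$

times a fixed cutoff in $n$ equal to $1$ near $M$. On the cylinder, multiply also by $1-\theta(h/2T)$, where $T=\log(1/\ell)$.

By homogeneity, $|\nabla^jg_0|\le C(\ell+|h|+n)^{-\xi-j}$ near $\Gamma$. Since $\Gamma$ has codimension $D-d+1$, the energy of $g_0$ outside $\Gamma_{R\ell}$, for $R\geq0$, is at most

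$$C\int_{R\ell}^\infty(\ell+\varrho)^{-2\xi-2m}\varrho^{D-d}d\varrho+CT\le C(1+R)^{-d}\Lambda+CT .$$

The remainder $r=f^*-g_0$ on $M$ satisfies $|r|\le|f^*|$. It is supported in $\{|h|\le\ell\}$, together with $\{|h|\ge T\}$ on the cylinder. Hence $\int r^2dp\le C\ell^\gamma$, and the second set contributes less than any power of $\ell$.

In regime (II), take $g=g_0$ and $b_i=r(x_i)/\lambda$. Then $\mathbb E\lambda|b|^2=(P/\lambda)\int r^2dp\le C\Lambda$.

In regime (I), take $b=0$ and

$$g=g_0+\sum_ir(x_i)\,\eta\Big(\frac{\cdot-x_i}{q_i}\Big),\qquad q_i=\min\big\{\ell,\min_{j\ne i}|x_i-x_j|\big\}.$$

The bumps have disjoint supports and energies at most $Cr(x_i)^2/q_i$. Within distance $\ell$ of the support of $r$, the density is at most $C\ell^\chi$. So for $x_i$ in that support,

$$\Pr(q_i<\epsilon\ell\mid x_i)\le C\epsilon^d\qquad(\epsilon\le1). \tag{9}$$

As $d\ge2$, this gives $\mathbb E[q_i^{-1}\mid x_i]\le C/\ell$. The mean energy of the bumps is then at most $CP\ell^{-1}\int r^2dp\le C\Lambda$.

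In both regimes the correction to $g_0$ lies in $\Gamma_{C\ell}$, apart from the negligible part due to $\{|h|\ge T\}$. ∎

### A.2 Leaving out one or two points

Let $X$ be the training set. Put $\rho(x)=\min\{1,\operatorname{dist}(x,X)\}$ and $O_x=B(x,\rho(x)/2)$. The next lemma is deterministic and holds for arbitrary labels.

**Lemma A.2.** *Let $x\notin X$ and $\rho=\rho(x)$. Let $Y\subset B(x,\rho/4)$ consist of $x$ and at most one other point. Denote by $u^+,\alpha^+,\mu^+$ the objects trained on $X\cup Y$. Then*

$$e(x)^2\le C(\rho+\lambda)\,\mu^+(O_x). \tag{10}$$

*If $Y=\{x\}$, then also*

$$|e(x)|\le C(\rho+\lambda)|\alpha_x^+|,\qquad(\rho+\lambda)(\alpha^+_x)^2\le C\mu^+(O_x). \tag{11}$$

*Proof.* Let $v$ be the minimum over $c\in\mathbb R^P$ of

$$\Big\|K(\cdot,x)-\sum_ic_iK(\cdot,x_i)\Big\|^2+\lambda|c|^2 .$$

It is attained at $c=(\mathbf K+\lambda)^{-1}(K(x_i,x))_i$. For this $c$, the function $\phi=K(\cdot,x)-\sum_ic_iK(\cdot,x_i)$ satisfies $\|\phi\|^2\le v=\phi(x)$. Trying $c=0$ and the indicator of the nearest sample gives $v\le C(\rho+\lambda)$.

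Eliminating the coefficients on $X$ from the linear system for $\alpha^+$ gives

$$-e(x)=\lambda\alpha_x^++\sum_{y\in Y}\alpha_y^+\phi(y). \tag{12}$$

For $Y=\{x\}$ this proves the first bound in (11).

Let $\tilde\eta=\eta((\cdot-x)/\rho)$. It equals $1$ on $Y$, vanishes on $X$, and is supported in $O_x$. Thus $\sum_Y\alpha^+_y=\langle u^+,\tilde\eta\rangle$, with $\|\tilde\eta\|^2\le C/\rho$. Also $\lambda\sum_Y(\alpha^+_y)^2\le\mu^+(O_x)$. Together these give

$$(\rho+\lambda)\Big(\sum_Y\alpha^+_y\Big)^2\le C\mu^+(O_x), \tag{13}$$

which proves the second bound in (11).

Next we claim that

$$\|\nabla^j(\phi-v)\|_{L^2(O_x)}\le C\rho^{m-j}\|\phi\|\qquad(0\le j\le m).$$

For $j=0$, use $|\phi(z)-\phi(x)|^2\le2|z-x|\,\|\phi\|^2/\sigma$. For $j\ge1$, use Hölder's inequality and the embedding $H^{m-j}\subset L^q$, where $1/q=1/2-(m-j)/D>0$.

By the Leibniz rule, $\|\tilde\eta(\phi-v)\|^2\le Cv$. Therefore

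$$\Big(\sum_Y\alpha^+_y(\phi(y)-v)\Big)^2=\langle u^+,\tilde\eta(\phi-v)\rangle^2\le Cv\,\mu^+(O_x).$$

Inserting this and (13) into (12) proves (10). ∎

Let $\mathcal S$ be a set of test points that depends symmetrically on the training set. Among $P+1$ samples, treat each $x_i$ in turn as the test point, and let $I$ be the set of indices for which it belongs to $\mathcal S$. The balls $O_{x_i}$ are disjoint. Exchangeability and (10) give

$$\mathbb E\int_{\mathcal S}\frac{e^2}{\rho+\lambda}\,dp\le\frac CP\,\mathbb E\,\mu^+\Big(\bigcup_{i\in I}O_{x_i}\Big). \tag{14}$$

Put $M_0=M$ in the compact case and $M_0=M\cap\{|h|\le3\}$ on the cylinder.

**Lemma A.3.** *For $A\ge1$,*

$$\mathbb E\int_{M_0\cap\{\rho>A\ell\}}e^2dp\le\frac CA\,\ell^\gamma,\qquad\text{and}\qquad\mathbb E\int_{M_0}e^2dp\le C\ell^\gamma .$$

*Proof.* Take $P+2$ samples. Let $\rho_{ij}$ be the distance from $x_i$ to the samples other than $x_i,x_j$, truncated at $1$. Apply (10) with two added points and symmetrize:

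$$\mathbb E\int\frac{e(x)^2}{\rho(x)+\lambda}\,p\big(B(x,\rho(x)/4)\big)\,dp(x)\le\frac C{P^2}\,\mathbb E\sum_{\substack{i\neq j\\|x_i-x_j|<\rho_{ij}/4}}\mu^+\big(B(x_i,\rho_{ij}/2)\big).$$

For each $i$, only its nearest neighbour can occur as $j$. Suppose that several balls in the sum share a point, and that $(i,j)$ gives the largest of them. All their centres then lie in $B(x_i,\rho_{ij})$, which contains only two samples. So the balls overlap at most twice, and the right side is at most $C\Lambda/P^2$.

For $x\in M_0$ we have $p(B(x,\rho/4))\ge c\rho^{d+\chi}$. If also $\rho>A\ell$, then $d+\chi\ge2$ gives

$$\rho+\lambda\le A^{-1}(\rho/\ell)^{d+\chi}(\ell+\lambda)\le CA^{-1}(\ell+\lambda)\,P\,p\big(B(x,\rho/4)\big).$$

The first claim now follows from (5). For the second, take $A=1$ and add (14) with $\mathcal S=\{\rho\le\ell\}$. ∎

### A.3 The Gaussian tail

**Lemma A.4.** *On the cylinder, $\mathbb E\int_{|h|>3}e^2dp=o(\ell^\gamma)$.*

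*Proof.* Let $\zeta$ be a smooth function of $h$, equal to $0$ for $|h|\le1$ and to $1$ for $|h|\ge2$. Write $\zeta\alpha=(\zeta(x_i)\alpha_i)_i$ and $J_\zeta=(\zeta\alpha)^\top(\mathbf K+\lambda)(\zeta\alpha)$.

Apply the first bound of (11), and then the second with the coefficient vector $\zeta\alpha$. This bounds the expectation in the lemma by $C(1+\lambda)P^{-1}\mathbb EJ_\zeta$, computed with $P+1$ samples. By (5), it suffices to prove $\mathbb EJ_\zeta=o(\ell\Lambda)$.

*Step 1: a commutator bound.* Write $\|\cdot\|_r$ for the norm of $H^r(M)$ and $(\cdot,\cdot)$ for the $L^2(M)$ pairing. Expand in the functions $\exp(i\omega h)Y_k$, with $Y_k$ a normalized spherical harmonic of degree $k$. Put $\Omega=(1+\omega^2+k^2)^{1/2}$.

The kernel with Fourier transform $(\sigma^{-2}+|\cdot|^2)^{-\vartheta}$ on $\mathbb R^D$ acts diagonally on $M$. Up to a constant, its multiplier is

$$S_\vartheta(\omega,k)=\int_{\mathbb R^{D-1}}(\sigma^{-2}+\omega^2+|w|^2)^{-\vartheta}\,|\widehat{Y_k}(w)|^2dw,$$

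where $\widehat{Y_k}$ is the Fourier transform of $Y_k$ times surface measure. The trace theorem says that $S_\vartheta\asymp\Omega^{D-d-2\vartheta}$. Hence $S_m\asymp\Omega^{-2s}$ and $|\partial_\omega S_m|\le2mS_{m+1/2}\le C\Omega^{-2s-1}$.

The inverse $L$ of the kernel operator on $L^2(M)$ thus has multiplier $L\asymp\Omega^{2s}$, with $|\partial_\omega L|\le C\Omega^{2s-1}$. Consequently

$$|L(\omega',k)-L(\omega,k)|\le C(1+|\omega-\omega'|)^{2s}\Omega^{2s-1}.$$

The Fourier transform of $1-\zeta$ decays rapidly. By Young's inequality, $[\zeta,L]$ is therefore bounded from $H^r(M)$ to $H^{r-2s+1}(M)$ for every real $r$. It is also antisymmetric.

*Step 2: localization.* On $M$ write $u=u_1+u_2$, where $u_1$ is $u$ times a smooth cutoff equal to $1$ for $|h|\le2$ and to $0$ for $|h|\ge3$. Then $\zeta u_2=u_2$ and $\|u_2\|_s\le C\|\zeta u\|_s$.

View $\alpha$ as an atomic measure. Then $\alpha=Lu$ and $\zeta\alpha=L\zeta u+[\zeta,L]u$, so

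$$J_\zeta\le C\big(\|\zeta u\|_s^2+\|u_1\|_{s-1}^2\big)+\lambda|\zeta\alpha|^2 .$$

Antisymmetry gives $([\zeta,L]u_2,u_2)=0$. Hence

$$\begin{aligned}(\zeta\alpha,\zeta u)&=(L\zeta u,\zeta u)+([\zeta,L]u_1,\zeta u)+([\zeta,L]u_2,\zeta u_1)\\&\ge c\|\zeta u\|_s^2-C\|u_1\|_{s-1}\|\zeta u\|_s .\end{aligned}$$

With the pair of Lemma A.1, (7) and Cauchy–Schwarz give

$$(\zeta\alpha,\zeta u)+\lambda|\zeta\alpha|^2=\sum_i\zeta(x_i)^2\alpha_i\big(g(x_i)+\lambda b_i\big)\le CJ_\zeta^{1/2}\mu_g(|h|\ge1)^{1/2}.$$

The last three displays imply $J_\zeta\le C\|u_1\|_{s-1}^2+C\mu_g(|h|\ge1)$. The second term has mean $O(\log(1/\ell))=o(\ell\Lambda)$.

*Step 3: the lower-order norm.* On $\{\ell\le|h|\le3\}$ we have $|f^*|\le\ell^{-\xi}$, and the density is at least $c\ell^\chi$. By Lemma A.3, the integral of $u^2$ over this set has mean at most $C\ell^{-2\xi}$.

The $m$-th difference of $u$ with step $2\ell$ along the axis has squared $L^2(M)$ norm at most $C\ell^{2s}J$, whose mean is at most $C\ell^{1-2\xi}$. The values of $u$ on $\{|h|<\ell\}$ are linear combinations of this difference and of values on $\{\ell\le|h|\le3\}$. Thus $\mathbb E\|u_1\|_0^2\le C\ell^{-2\xi}=C\ell^d\Lambda$.

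Also $\mathbb E\|u_1\|_s^2\le C\Lambda$. Interpolation and Hölder's inequality give $\mathbb E\|u_1\|_{s-1}^2\le C\ell^{d/s}\Lambda$. This is $o(\ell\Lambda)$ because $d/s\ge4/3$. ∎

## Appendix B. Boundary layer proofs

Write $B_R=B(0,R)\subset\mathbb R^D$ and $Q_R=Q\cap\{|z_1|+|z''|<R\}$.

### B.1 Uniqueness

**Lemma B.1.** *Let $U$ be a solution and $V$ a field, with $(\nu,U,V)$ jointly stationary. Then $\mathcal I(U,V)=\mathcal I(U,U)$.*

*Proof.* Put $W=U-V$ and consider the stationary signed measure

$$\varsigma=\sigma c_D\nabla^mU\cdot\nabla^mW\,dz+t^{-1}(U-f)W\nu .$$

Choose $\psi\in C_c^\infty(B_1)$ with $\int\psi(0,z',0)dz'=1$, and let $H_R=R^{1-d}\int\psi(z/R)\,d\varsigma$. By stationarity and dominated convergence,

$$\mathbb EH_R\to\mathbb E\varsigma(Q)=\mathcal I(U,U)-\mathcal I(U,V)\qquad(R\to\infty).$$

Moreover, $|H_R|$ is at most a constant times an average of translates of $|\varsigma|(Q)$. So $(H_R)$ is uniformly integrable, and it suffices to prove $H_R\to0$ in probability. All limits below are in probability.

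Let $W_R(z)=R^{-d/2}W(Rz)$. Then

$$\int_{B_1}|\nabla^mW_R|^2=R^{1-d}\int_{B_R}|\nabla^mW|^2$$

has bounded mean. The part of the left side where $|z_1|+|z''|\ge R^{-1/2}$ has mean at most $C\,\mathbb E\int_{Q\setminus Q_{\sqrt R}}|\nabla^mW|^2\to0$. The rest of $B_1$ has vanishing volume. By Hölder's inequality, $\nabla^mW_R\to0$ in $L^q(B_1)$ for each $q<2$.

Take $q$ close to $2$. The Poincaré–Sobolev inequality gives polynomials $\pi_R$ of degree less than $m$ such that

$$W_R-\pi_R\to0\quad\text{in }H^{m-1}(B_1)\cap L^\infty(B_1).$$

Let $\tilde\nu_R$ be $R^{-d-\chi}$ times the image of $\nu$ under $z\mapsto z/R$. It converges vaguely to $a|z_1|^\chi dz$. Since $\mathbb E\int_QW^2d\nu<\infty$, we have $\int_{B_1}W_R^2\,d\tilde\nu_R\to0$, and hence $\int_{B_1}\pi_R^2\,d\tilde\nu_R\to0$. The Gram matrices of the monomials on $\mathbb R^d$ converge to a positive definite matrix. So the coefficients of $\pi_R(z_1,z',0)$ tend to zero.

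The polynomial $\pi_R(z)-\pi_R(z_1,z',0)$ lies in $\mathcal N$. We can therefore choose the representative of $W$, depending on $R$, so that $W_R\to0$ in $H^{m-1}(B_1)$. Testing (3) with $\psi(z/R)W$ and using the Leibniz rule gives

$$|H_R|\le C\Big(R^{1-d}\int_{B_R}|\nabla^mU|^2\Big)^{1/2}\|W_R\|_{H^{m-1}(B_1)}\to0 .\qquad∎$$

Now couple two solutions $U,U'$ independently given $\nu$. This coupling is stationary, so Lemma B.1 gives $\mathcal I(U,U)=\mathcal I(U,U')=\mathcal I(U',U')$. Hence $U-U'$ is a polynomial of degree less than $m$ that vanishes $\nu$-almost everywhere. Almost surely every such polynomial lies in $\mathcal N$, so $U=U'$.

Taking for $U'$ a conditionally independent copy of $U$ shows that $U$ is a function of $\nu$. This proves Proposition 3.2 except for existence, which is obtained in B.3.

### B.2 Convergence to the boundary layer

Cover $\Gamma$ by finitely many charts $w\mapsto y(w)$. Define $\Phi(z_1,w,z'')$ by following the flow of $\nabla h/|\nabla h|^2$ on $M$ from $y(w)$ for time $z_1$, and then adding the normal vector with coordinates $z''$ in a smooth orthonormal frame. Thus $h\circ\Phi=z_1$ and $n\circ\Phi=|z''|$.

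Let $\Sigma_w$ be the inverse square root of the metric matrix of $\Gamma$. For $y=y(w)$ put

$$\Psi_y(z)=\Phi(\ell z_1,\;w+\ell\Sigma_wz',\;\ell z'').$$

The differential of $\Psi_y$ at $0$ is $\ell$ times an orthogonal matrix.

Draw $y$ uniformly on $\Gamma$, independently of the sample. Draw its chart with probabilities given by a smooth partition of unity; integrals over $y$ include this choice. A change of variables in $w$ gives, uniformly in $x$,

$$\int_\Gamma\mathbf 1\{x\in\Psi_y(Q_R)\}\,dy=(1+o(1))\,\ell^{d-1}\,\mathbf 1\{x\in\Gamma_{R\ell}\}. \tag{15}$$

With $B_R$ in place of $Q_R$, the left side is at most $C_R\ell^{d-1}\mathbf 1\{x\in\Gamma_{2R\ell}\}$.

Define $U_P=\ell^\xi u\circ\Psi_y$ and $\mu_P(\cdot)=\ell^{1+2\xi}\mu(\Psi_y(\cdot))$. Let $\nu_P$ put mass $\delta_P$ at each point $\Psi_y^{-1}(x_i)$. These objects are defined on balls that exhaust $\mathbb R^D$. By (15),

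$$|\Gamma|\,\mathbb E\mu_P(Q_R)=(1+o(1))\,\Lambda^{-1}\mathbb E\mu(\Gamma_{R\ell}). \tag{16}$$

**Lemma B.2.** *The triple $(y,\nu_P,U_P)$ converges in law to $(y,\nu,U)$, for vague convergence of measures and locally uniform convergence modulo $\mathcal N$. Given $y$, the limit $U$ is the solution with parameters $a(y)$ and $t$. Moreover, $\mu_P(Q_R)$ is uniformly integrable for each $R$, and*

$$\lim_{R\to\infty}\limsup_{P\to\infty}\Lambda^{-1}\mathbb E\mu(\Gamma_{R\ell}^c)=0. \tag{17}$$

*Proof. Step 1: tightness.* Given $y$, the measure $\nu_P$ converges in law to $\nu$. This is the Poisson limit theorem in regime (I) and the law of large numbers in regime (II).

Since $D\ge3$, the Sobolev and Hölder inequalities give

$$\|v\|_{H^{m-1}(\Gamma_{R\ell})}\le C|\Gamma_{R\ell}|^{1/D}\|v\|\qquad(v\in H^m).$$

By (15) and Lemma A.1, the derivatives of $u$ and $g$ of order below $m$ therefore contribute $o(1)$ in mean to rescaled local energies. This includes the terms produced by the chain rule. So on bounded sets, up to an error whose total variation tends to zero in mean,

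$$\mu_P=\sigma c_D|\nabla^mU_P|^2dz+t_P^{-1}(U_P-f)^2\nu_P, \tag{18}$$

where the last term is absent if $\lambda=0$. The same reduction applies to inner products of $u$ with $g$ or with a rescaled test function.

By (15) and Lemmas A.1 and A.3, the quantities

$$\int_{B_R}|\nabla^mU_P|^2\qquad\text{and}\qquad\int_{B_1\cap\mathbb R^d}U_P^2|z_1|^\chi$$

have bounded means. They vanish together only on $\mathcal N$, so they control the norm in $H^m(B_R)/\mathcal N$. This space embeds compactly in $C(\overline{B_R})/\mathcal N$, which proves tightness.

It suffices to prove each claim along a further subsequence of any given subsequence. By Skorokhod's theorem, applied jointly with the local norms, we may assume that almost surely the base point converges, $\nu_P\to\nu$, and $U_P\to U$ locally uniformly and weakly in $H^m_{\rm loc}/\mathcal N$. We may also assume that the errors above vanish almost surely. Finally,

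$$\mathbb E\int_{B_R\cap\{|z_1|<\epsilon\}}(1+f^2)\,d\nu_P\le C_R\epsilon^\gamma ,$$

so we may assume $f\nu_P\to f\nu$ and $f^2\nu_P\to f^2\nu$ vaguely.

*Step 2: the limit is the solution.* Translating $z'$ by $k$ replaces $w$ by $w+\ell\Sigma_wk$, up to a linear change of $z'$ that tends to the identity. This moves $y$ by $O(\ell)$ and changes its law by $o(1)$ in total variation. Hence $(\nu,U)$ is stationary given $y$.

Let $\mu_\infty$ be the right side of (18) for $(U,\nu,t)$, without the last term if $t=0$. The boundary of $Q_R$ is almost surely null for $dz$ and for $\nu$. Lower semicontinuity gives, almost surely,

$$\liminf\mu_P(S)\ge\mu_\infty(S)\quad\text{for }S=Q_R\text{ and }S=Q_{R'}\setminus Q_R. \tag{19}$$

Fatou's lemma and (16) then give $\mathcal I(U,U)<\infty$. Here and below $\mathcal I$ includes the average over $y$.

For $t>0$, equation (7) passes to the limit and gives (3).

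For $t=0$, we have $\int_{B_R}(U_P-f)^2d\nu_P\le t_P\mu_P(B_R)\to0$ in probability. So $U=f$ on the atoms of $\nu$. Let $\phi$ be a test function vanishing on these atoms. The atoms of $\nu_P$ converge to those of $\nu$, so adding $o(1)$ multiples of finitely many fixed bumps makes $\phi$ vanish on the atoms of $\nu_P$. Then (7) again gives (3).

In both cases uniqueness identifies the limit law.

*Step 3: the energy converges.* Let $G_P=\ell^\xi g\circ\Psi_y$. The rescaled $g_0$ equals $f(z_1)\theta(z_1/\sqrt{1+|z''|^2})$ on bounded sets. In regime (I), the centres, radii and heights of the bumps converge. So $G_P\to G$ almost surely in $C^m_{\rm loc}$, where $G$ is a translation-covariant function of $\nu$. In regime (I), $G=f$ on the atoms. By Fatou's lemma, $G$ is a field.

We claim that the rescaled energy of $(g,b)$ in $Q_R$ is uniformly integrable. Discard the corrections to $g_0$ from samples with $|h(x_i)|<\epsilon\ell$, and in regime (I) also from samples with $q_i<\epsilon\ell$. By (9) and (15), their rescaled energy has mean at most $C(\epsilon^\gamma+\epsilon^{d-1})$. What remains has energy at most $C_{\epsilon,R}(1+\nu_P(Q_R))$, which is bounded in $L^2$. This proves the claim.

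Now split $J=\langle u,g\rangle+\lambda\alpha\cdot b$ into its parts inside and outside $\Gamma_{R\ell}$. By Cauchy–Schwarz and Lemma A.1, the outer part has mean absolute value at most $C(R^{-d/2}+o(1))\Lambda$.

By (15), the mean of the inner part is $|\Gamma|\Lambda$ times the mean of the rescaled pairing on $Q_R$, up to $o(\Lambda)$. This pairing converges almost surely, since $U_P$ converges weakly and $G_P$ strongly. It is uniformly integrable by Cauchy–Schwarz and the claim. Letting $R\to\infty$ and applying Lemma B.1 given $y$, we obtain

$$\Lambda^{-1}\mathbb EJ\to|\Gamma|\,\mathcal I(U,G)=|\Gamma|\,\mathcal I(U,U)=|\Gamma|\,\mathbb E\mu_\infty(Q). \tag{20}$$

*Step 4: no energy is lost.* By (16), (19) and Fatou's lemma,

$$\liminf\frac{\mathbb E\mu(\Gamma_{R\ell})}{|\Gamma|\Lambda}\ge\mathbb E\mu_\infty(Q_R),\qquad\liminf\frac{\mathbb E\mu(\Gamma_{R\ell}^c)}{|\Gamma|\Lambda}\ge\mathbb E\mu_\infty(Q\setminus Q_R).$$

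By (20), both are limits and both are equalities. The second gives (17). The first, together with (19) and Scheffé's argument, gives $\mu_P(Q_R)\to\mu_\infty(Q_R)$ in $L^1$, hence uniform integrability. ∎

### B.3 Proof of Theorem 3.1

Define the truncated error

$$\varepsilon^N=\int_{|h|\le N\ell}\min\{e^2,N\ell^{-2\xi}\}\,dp .$$

*Step 1: truncation loses little.* We show that

$$\lim_{N\to\infty}\limsup_{P\to\infty}\ell^{-\gamma}\,\mathbb E(\varepsilon_t-\varepsilon^N)=0. \tag{21}$$

Fix $A\ge1$, $R\ge CA$ and $A'\ge1$. For a test point $x$, let $u^+,\mu^+$ be trained on $X\cup\{x\}$. Assign $x$ to the first of the following four classes that applies.

(a) *Points with $x\notin M_0$ or $\rho(x)>A\ell$.* By Lemmas A.3 and A.4, they contribute at most $C/A+o(1)$ to $\ell^{-\gamma}\mathbb E\varepsilon_t$.

All other points have $\rho\le A\ell$. By (5) and (14), any class of them contributes at most

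$$CA\,\Lambda^{-1}\,\mathbb E\mu^+\Big(\bigcup_{i\in I}O_{x_i}\Big). \tag{22}$$

(b) *Points with $|h(x)|>R\ell$.* Their balls avoid $\Gamma_{R\ell/2}$. By (17), the upper limit of (22) tends to zero as $R\to\infty$.

(c) *Points with $u^+(x)^2+\ell\mu^+(O_x)>A'\ell^{-2\xi}$.* Their balls lie in $\Gamma_{2R\ell}$. By (15), the quantity (22) is at most

$$CA\,\mathbb E\Big[\mu_{P+1}(Q_{2R})\,\mathbf 1\Big\{\sup_{B_{CR}\cap\mathbb R^d}U_{P+1}^2+\mu_{P+1}(B_{CR})>A'\Big\}\Big].$$

The variable in the indicator is tight, and $\mu_{P+1}(Q_{2R})$ is uniformly integrable. So the upper limit tends to zero as $A'\to\infty$.

(d) *The remaining points.* By (11) and $\lambda\alpha_x^+=f^*(x)-u^+(x)$,

$$e(x)^2\le C\rho\,\mu^+(O_x)+C(f^*(x)-u^+(x))^2\le C\big(AA'\ell^{-2\xi}+f^*(x)^2\big).$$

For $N\ge R$, their contribution to (21) is at most $C\int_{-R}^R(CAA'+Cf(z)^2-N)_+|z|^\chi dz$. This tends to zero as $N\to\infty$.

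Choosing $A$, $R$, $A'$ and $N$ large, in this order, proves (21).

*Step 2: the truncated error converges.* Integrating along the flow lines gives $\ell^{-\gamma}\varepsilon^N=\int_\Gamma Z_P(y)\,dy+o(1)$, where

$$Z_P(y)=a(y)\int_{-N}^N\min\{(U_P(z_1,0,0)-f(z_1))^2,N\}\,|z_1|^\chi dz_1 .$$

This is a bounded continuous function of $(y,U_P)$. By Lemma B.2, its mean converges to the mean of the same expression with $U$ in place of $U_P$.

Take a second, independent base point $\tilde y$, with the same training set. Almost surely $\tilde y\ne y$, so $(y,\nu_P)$ and $(\tilde y,\tilde\nu_P)$ converge jointly to independent pairs. In any joint limit of the two triples, $U$ is a function of $(y,\nu)$ and $\tilde U$ is a function of $(\tilde y,\tilde\nu)$. The limiting triples are therefore independent.

Hence the covariance of $Z_P(y)$ and $Z_P(\tilde y)$ tends to zero. This covariance is the variance of $|\Gamma|^{-1}\int_\Gamma Z_P$. So $\ell^{-\gamma}\varepsilon^N$ converges in $L^2$ to a constant.

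By (21) and monotone convergence in $N$,

$$\ell^{-\gamma}\varepsilon_t\to\int_\Gamma a(y)\,\mathcal E(a(y))\,dy\quad\text{in }L^1,$$

where $\mathcal E(a)$ denotes (4) for the parameters $a,\sigma,t$. The limit is finite by Lemmas A.3 and A.4. Also $\mathcal E(a)>0$, since $U$ is continuous and $f$ is not almost everywhere equal to a continuous function.

*Step 3: scaling.* Replace $U(z)$ by $r^\xi U(rz)$.

In regime (I), the choice $r=a^{-1/(d+\chi)}$ turns the parameters $(a,\sigma,t)$ into $(1,1,\sigma t/r)$. Thus

$$a\,\mathcal E(a)=ar^\gamma F(\sigma\tau/r)=a^{1-\beta}F\big(\sigma\tau a^{1/(d+\chi)}\big).$$

In regime (II), the choice $r=(\sigma/a)^{1/(d+1+\chi)}$ turns $(a,\sigma,1)$ into $(1,1,1)$. Thus $a\,\mathcal E(a)=\sigma^{\beta'}a^{1-\beta'}F_\infty$. These are the stated limits.

On the cylinder, $a$ is constant along $\Gamma$ and every $\tau$ can be realized. Lemma B.2 and scaling therefore give a solution, with (4) finite, for all parameters. This completes Proposition 3.2.

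Finally, the cylinder can be placed in any odd dimension $D>d$ without changing $\varepsilon_t$. So $F$ and $F_\infty$ do not depend on $D$. ∎

## Appendix C. Proof for $d=1$

Put $\ell=P^{-1/(1+\chi)}$, and keep the notation $e$ and $\rho$. As observed in [TSW22], $\sigma^2f_P''=f_P$ between consecutive samples. Beyond the extreme samples, $f_P$ decays exponentially.

The points $x_i/\ell$ converge to the Poisson process. Hence $\ell^\xi f_P(\ell\,\cdot)$ converges in law, locally uniformly, to $U$. It follows that $\ell^{-\gamma}\int_{|x|\le R\ell}e^2dp$ converges in law to the part of $Z$ coming from $|z|\le R$.

It remains to bound the error on $|x|>R\ell$. Let $\mathcal G$ be the event that each interval $\pm[2^kR\ell,2^{k+1}R\ell]\subset[-1,1]$, with $k\ge-1$, contains a sample. Then

$$\Pr(\mathcal G^c)\le2\sum_{k\ge-1}\exp\big(-c(2^kR)^{1+\chi}\big),$$

which tends to zero as $R\to\infty$, uniformly in $P$.

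On $\mathcal G$, the gap containing a point $x$ with $|x|>R\ell$ stays at distance at least $\min\{|x|,1\}/4$ from the origin. On any gap, $|f_P|$ is at most the largest absolute endpoint label. Also $|f_P'|$ is at most $C$ times this label, plus the absolute slope of the chord if the gap is bounded. Hence

$$|e(x)|\le C\rho(x)\big(1+\xi|x|^{-\xi-1}\big).$$

Since $p(B(x,r))\ge cr\,p(x)$ for $r\le1$, we have $\mathbb E\rho(x)^2\le C\min\{1,(Pp(x))^{-2}\}$. Therefore

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\int_{|x|>R\ell}e^2dp\Big]\le\frac C{P^2}\int_{R\ell}^1\frac{1+\xi^2x^{-2\xi-2}}{x^\chi}\,dx+\frac CP\int_1^\infty\min\Big\{Pp,\frac1{Pp}\Big\}dx .$$

The first term is at most $(C/R+o(1))\ell^\gamma$.

For the second, let $x_*\sim\sqrt{\log P}$ solve $Pp(x_*)=1$. On $[1,x_*/2]$ we have $Pp\ge\sqrt P$. Beyond $x_*/2$ we have $(\log p)'\le-x_*/2$. So the last integral is $O(1/x_*)$, and the second term is $o(1/P)=o(\ell^\gamma)$.

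Letting $R\to\infty$ proves that $Z$ is finite and that $P^\beta\varepsilon_t$ converges to it in law. Continuity of $U$ gives $Z>0$.

Finally, for any $r>0$, there is a positive probability that both endpoints of the central gap have modulus in $[r,2r]$. On this event $Z\ge cr^\gamma$, by scaling. So $Z$ is unbounded, and in particular not constant. ∎

## Appendix D. Proof of the comparison with the spectral bias prediction

*Step 1: the population error.* The sum

$$\varepsilon_\infty(\kappa)=\sum_j\frac{\kappa^2c_j^2}{(\lambda_j+\kappa)^2}$$

is the test error of the minimizer of $\int(v-f^*)^2dp+\kappa\|v\|^2$.

Fix $\kappa>0$ and take $\lambda=\kappa P$. The empirical covariance operator and $P^{-1}\sum_if^*(x_i)K(\cdot,x_i)$ obey the law of large numbers in Hilbert space. Hence $\varepsilon_t\to\varepsilon_\infty(\kappa)$ almost surely.

Given any sequence $\kappa_k\to0$, choose $P_k$ so large that regime (II) holds with $\lambda=\kappa_kP_k$, and that $\varepsilon_t/\varepsilon_\infty(\kappa_k)\to1$ in probability. Theorem 3.1 then yields

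$$\varepsilon_\infty(\kappa)=(1+o(1))\,(\sigma\kappa)^{\beta'}F_\infty\int_\Gamma a^{1-\beta'}\qquad(\kappa\to0). \tag{23}$$

*Step 2: the eigenvalues.* On a smooth compact $d$-dimensional manifold, possibly with boundary, the singular values of the embedding $H^s\to L^2$ have order $j^{-s/d}$ [ET96]. Up to constants, the $\lambda_j$ are the squared singular values of $H^s(M)\to L^2(p)$.

Restricting to functions supported in a ball away from $\Gamma$ gives $\lambda_j\ge cj^{-1-1/d}$. For compact $M$ the density is bounded, which gives the matching upper bound.

On the cylinder, the density is at most $Ce^{-k^2/2}$ on the slab $k\le h\le k+1$. The squared $H^s$ norms of $v$ on the slabs sum to at most $C\|v\|_s^2$. By the min–max principle,

$$\#\{j:\lambda_j>\kappa\}\le C\sum_{k\in\mathbb Z}\big(e^{-k^2/2}/\kappa\big)^{d/(d+1)}\le C\kappa^{-d/(d+1)} .$$

So $\lambda_j\asymp j^{-1-1/d}$ in both settings.

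*Step 3: the replica formula.* Let $\kappa$ now be as in (1). Since $\sum_j\lambda_j=1$, we have $\kappa\le(\lambda+1)/P\to0$. By Step 2, both $N_1$ and

$$N_1-N_2=\sum_j\frac{\kappa\lambda_j}{(\lambda_j+\kappa)^2}$$

have order $\kappa^{-d/(d+1)}$. It follows that $N_2/P\le(1-c)N_1/P\le1-c$, and that $\kappa\asymp\max\{\lambda,P^{-1/d}\}/P$. By (23),

$$\varepsilon_B\asymp\big(\max\{\lambda,P^{-1/d}\}/P\big)^{\beta'} .$$

If $\lambda=O(\lambda^*)$, then (2) gives $\mathbb E\varepsilon_t\asymp P^{-\beta}=(\lambda^*/P)^{\beta'}$. This proves the second claim of Theorem 4.1.

If $\lambda/\lambda^*\to\infty$, then $\lambda P^{1/d}\to\infty$, so $N_2\le N_1=o(P)$. Thus $\kappa=(1+o(1))\lambda/P$ and $\varepsilon_B=(1+o(1))\varepsilon_\infty(\kappa)$. The first claim follows from (23) and Theorem 3.1(II). ∎
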